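# A Critical Time-Scale Ratio in Semi-Dual Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-dual optimal transport, the ratio between the training speeds of the map and of the potential has a critical value. We prove this for Gaussian marginals, quadratic potentials and arbitrary square-integrable maps. Above an explicit, dimension-free threshold, gradient descent–ascent converges to the Monge map from every initial potential and every fully nonlinear initial map. For isotropic marginals in dimension two or more, the threshold is sharp within a factor of four. For standard Gaussians in the plane, a small ratio makes training fail on a set of initial states of positive measure. The transition cannot be seen in the linearization at the optimum or in dimension one.

## 1 Introduction

Optimal transport (OT) maps are often learned through a game between a map $t$ and a potential $\psi$ (Makkuva et al., 2020; Korotin et al., 2021; Rout et al., 2022). The usual algorithm makes $K$ descent steps of size $\eta_t$ in the map for each ascent step of size $\eta_\psi$ in the potential.

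Our starting point is the paper of Selitskiy and Millard (2026). They observe that the objective is flat in $\psi$ at the optimal map, and they single out the ratio
$$\kappa=K\eta_t/\eta_\psi .$$
They write down a continuous-time system governed by $\kappa$ and test its effect on Gaussians in dimensions one and two. Their stability estimate shows that a map is nearly optimal once the objective value and the generated distribution are nearly correct. It does not say whether training reaches such a map. This suggests a question: *does $\kappa$ affect only the speed of training, or is there a value, determined by the marginals alone, above which training succeeds globally and below which it can fail forever?*

We answer it for Gaussian marginals, with potentials that are quadratic but otherwise unconstrained. Let $\Sigma$ and $Q$ be the source and target covariances. In dimension one every ratio works. In dimension $n\ge2$ the critical ratio $\kappa^\star$, defined in Sec. 3.2, satisfies
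$$\frac{2}{25}\,\rho^2\ \le\ \kappa^\star\ \le\ \frac{9}{32}\,\rho^2,\qquad \rho=\lambda_{\max}(\Sigma^{-1/2}Q).\tag{1}$$
The upper bound holds for all covariances, and the lower bound for all isotropic ones.

The closest earlier results on finite time-scale separation are local, or assume a Polyak–Łojasiewicz inequality that fails here (Sec. 5.2). To our knowledge, (1) is the first two-sided bound on the ratio needed for global convergence of this algorithm.

## 2 Optimal Transport Problem

### 2.1 Monge Formulation

Let $\mu=\mathcal N(0,\Sigma)$ and $\nu=\mathcal N(0,Q)$ on $\mathbb R^n$, with $\Sigma,Q\succ0$, and put $C=\Sigma^{1/2}$. Centering the data changes the Monge map only by translations. For the cost $\frac12|x-y|^2$, that map is
$$T^\star(x)=(B^\star)^{-1}x,\qquad\text{where } B^\star\succ0,\quad B^\star QB^\star=\Sigma .$$
The constant $\rho$ in (1) is the least number such that $Q\preceq\rho C$. In particular, $\rho^2\le\lambda_{\max}(Q)^2/\lambda_{\min}(\Sigma)$.

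We write $\|\cdot\|$ for the norm of $L^2(\mu;\mathbb R^n)$. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

### 2.2 Semi-Dual Problem

The semi-dual problem is $\sup_\psi\inf_tF(\psi,t)$, where
$$F(\psi,t)=\int\tfrac12|x-t(x)|^2\,d\mu+\int\psi\,d(\nu-t_\sharp\mu).$$
We let $t$ range over all of $L^2(\mu;\mathbb R^n)$, and $\psi$ over all quadratic polynomials modulo constants:
$$\psi(y)=\tfrac12|y|^2-\tfrac12y^\top By-\ell\cdot y,\qquad B=B^\top,\quad \ell\in\mathbb R^n .$$
The optimal potential has $(B,\ell)=(B^\star,0)$. A potential is $c$-concave exactly when $B\succeq0$, and we do not impose this. With $m=\int t\,d\mu$ and $P=\int tt^\top d\mu$,
$$F=\tfrac12\operatorname{tr}(\Sigma+Q)-\int x\cdot t\,d\mu+\tfrac12\langle B,P-Q\rangle+\ell\cdot m.\tag{2}$$

## 3 Towards a Finite-Dimensional Formulation

### 3.1 Training Dynamics

Gradients in $t$ are taken in $L^2(\mu)$. Gradients in $\psi$ are taken in the metric $\frac12|\delta B|^2+|\delta\ell|^2$, which is the variance of $\delta\psi$ under the standard Gaussian. One iteration of the algorithm is
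$$t\leftarrow t+\eta_t(x-Bt-\ell)\quad(K\text{ times}),\qquad B\leftarrow B+\eta_\psi(P-Q),\qquad \ell\leftarrow\ell+\eta_\psi m.\tag{3}$$
Its continuous limit, with time denoted by $s$, is
$$\dot t=x-Bt-\ell,\qquad \kappa\dot B=P-Q,\qquad \kappa\dot\ell=m.\tag{4}$$
The first equation is the map equation of Selitskiy and Millard (2026). The other two replace their pointwise ascent in $\psi$ by ascent within the quadratic class.

### 3.2 Moment Equations

Write $t(x)=m+MC^{-1}x+u(x)$, where the coordinates of $u$ are orthogonal to all affine functions, and set $R=\int uu^\top d\mu$. Then $P=MM^\top+R+mm^\top$ and $\dot u=-Bu$. So the state $Z=(M,R,B,m,\ell)$ obeys the closed system
$$\begin{aligned}&\dot M=C-BM,\qquad \dot R=-BR-RB,\qquad \dot m=-Bm-\ell,\\ &\kappa\dot B=MM^\top+R+mm^\top-Q,\qquad \kappa\dot\ell=m.\end{aligned}\tag{5}$$
Every state with $R\succeq0$ comes from a map: take $u=R^{1/2}\chi$ with $\chi_i=((C^{-1}x)_i^2-1)/\sqrt2$. With $M^\star=(B^\star)^{-1}C$,
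$$\|t-T^\star\|^2=|M-M^\star|^2+\operatorname{tr}R+|m|^2.\tag{6}$$

We say that training *converges* if $Z_s\to Z^\star=(M^\star,0,B^\star,0,0)$, that is, if both the map and the potential tend to their optima. We call $t$ *fully nonlinear* if $R\succ0$. This means that no nontrivial linear combination of its coordinates is affine. Such maps form an open dense subset of $L^2(\mu;\mathbb R^n)$.

The *critical ratio* $\kappa^\star$ is the supremum of those $\kappa$ for which training fails to converge from some fully nonlinear $t_0$ and some $\psi_0$. If there are none, we set $\kappa^\star=0$.

**Theorem 1.** *Let $\kappa>0$ be arbitrary.*

*(i) Every solution of (4) exists for all $s\ge0$.*

*(ii) All eigenvalues of the linearization of (5) at $Z^\star$ have negative real part. Hence training converges from all states near $Z^\star$, and convergence is always exponential.*

*(iii) If $n=1$, training converges from every non-affine $t_0$ and every $\psi_0$. Thus $\kappa^\star=0$.*

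Any need for time-scale separation must therefore be both global and multidimensional. All proofs are in Appendix A.

## 4 Global Stability of the Monge Map

### 4.1 Convergence

**Theorem 2.** *Let $\kappa\ge\frac9{32}\rho^2$, and assume that*
$$z^\top\Big(\sqrt{\kappa/2}\,B_0+M_0+M_0^\top\Big)z\ge0\qquad\text{for all }z\in\ker R_0.\tag{7}$$
*Then training converges. In particular, it converges*

*(i) from every fully nonlinear $t_0$ and every $\psi_0$;*

*(ii) from $t_0=\mathrm{id}$, or a constant $t_0$, and every $c$-concave $\psi_0$.*

The threshold does not depend on the dimension or on the size of the initial data. In (i), the initial potential may be so poor that $\inf_tF(\psi_0,t)=-\infty$.

The proof rests on an exact identity, equation (9) below. It forces $B+B^\star$ to become positive definite in finite time, and from then on the distance to the optimum decreases.

**Remark 1.** Some condition on the initial data is needed, since $(t,B,\ell)=(-T^\star,-B^\star,0)$ is stationary for every $\kappa$.

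**Remark 2.** The proofs of Theorems 1 and 2 use only first and second moments. They apply to any centered $\mu,\nu$ with invertible covariances whose Monge map is linear.

### 4.2 Failure of Convergence

**Theorem 3.** *Let $n\ge2$, $\Sigma=\sigma I$, $Q=qI$ and $0<\kappa<\frac2{25}\rho^2$.*

*(i) There is a solution of (4) with fully nonlinear $t_0$ and $\inf_s\|t_s-T^\star\|>0$.*

*(ii) If $n=2$ and $\sigma=q=1$, it can be chosen so that $Z_s$ is periodic and, for all $s$,*
$$\|t_s-T^\star\|^2=4,\qquad F(\psi_s,t_s)=2,\qquad d_{KR}(t_{s\sharp}\mu,\nu)\le2\kappa^{1/4},$$
*where $d_{KR}$ is the Kantorovich–Rubinstein distance.*

Theorems 2 and 3 give (1). In (ii), the loss is constant and, for small $\kappa$, the generated distribution is nearly correct. Yet the map is then close to a quarter turn, while $T^\star=\mathrm{id}$. This is consistent with the estimate of Selitskiy and Millard, which involves the gap between $F$ and the optimal cost. It shows that a plateau of the loss cannot be used in place of that gap.

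A single periodic orbit could be missed by random initialization. The next theorem shows that failure is not confined to a null set.

**Theorem 4.** *Let $\mu=\nu=\mathcal N(0,I_2)$. There is $\kappa_0>0$ with the following property. For every $\kappa\in(0,\kappa_0)$, the 14-dimensional state space of (5) contains a bounded invariant set of positive Lebesgue measure on which $R\succ0$ and $\|t-T^\star\|\ge1$.*

So if $Z_0$ has a positive density on $\{R\succ0\}$, training fails with positive probability for $\kappa<\kappa_0$. It always succeeds for $\kappa\ge9/32$.

### 4.3 Choice of the Hyperparameters

For small steps, Theorem 2 passes to the discrete algorithm, however $\kappa$ is split between $K$ and $\eta_t/\eta_\psi$.

**Corollary 5.** *Fix $\kappa$ and initial data as in Theorem 2. There is $h_0>0$ such that (3) converges geometrically whenever $K\eta_t\le h_0$ and $K\eta_t/\eta_\psi=\kappa$.*

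A very large ratio has a cost. For $\Sigma=Q=I$, the eigenvalues in Theorem 1(ii) are the roots of $\kappa\lambda(\lambda+1)+j=0$ for $j=1,2$, together with $-2$ and, if $n\ge2$, $-1$. The largest real part equals $-1/2$ for all $\kappa\le4$ and behaves like $-1/\kappa$ as $\kappa\to\infty$. Thus every $\kappa\in[9/32,4]$ gives both global convergence and the best local rate. The local rate does not change at all when $\kappa$ crosses $\kappa^\star$.

## 5 Discussion

### 5.1 Mechanism and Connection with GANs

On the orbit of Theorem 3(ii), $\frac12y^\top B_sy$ is a saddle that rotates at constant speed. A fixed saddle would expel the generated points, and their growing variance would push $B$ upward. A saddle that turns fast enough keeps them confined, and their lag behind it keeps it turning. The confinement is an overdamped analogue of the rotating saddle trap (Paul, 1990). A slow potential cannot turn fast enough, and in dimension one it cannot turn at all.

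Setting $C=0$ in (5) gives the linear-quadratic Wasserstein GAN. Nagarajan and Kolter (2017) found periodic orbits near its equilibria, and Gemp and Mahadevan (2018) obtained convergence by changing the algorithm. Feizi et al. (2017) proved global stability for a different quadratic GAN, whose potential is convex by construction and is conjugated exactly. In our setting the transport cost removes all cycles near the optimum. Theorems 3 and 4 show that recurrent motion survives away from it.

### 5.2 Comparison with Previous Results

Fiez and Ratliff (2020) show that a finite ratio stabilizes a given strict local minimax point and destabilizes a given spurious critical point. These local statements do not exclude cycles.

Yang et al. (2020) prove global convergence with separated step sizes under two-sided Polyak–Łojasiewicz inequalities and Lipschitz gradients. Mourrat (2026) and Ha (2026) construct games of Polyak–Łojasiewicz type in which insufficient separation causes failure. The objective (2) lies outside these classes. Its gradient is not globally Lipschitz, and it is unbounded below in $t$ whenever $B$ has a negative eigenvalue.

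Flokas et al. (2019) derive recurrence from conservation laws in a class of nonconvex games. System (5) has an attractor, and Theorem 4 relies on time reversibility instead. Coexistence of attractors and conservative motion in reversible systems was observed by Politi et al. (1986).

Within OT, Dumont et al. (2026) prove convergence to the Monge map for a constrained gradient flow, which is a different algorithm. Chu et al. (2026) study spurious solutions of the max–min problem itself. Here the max–min problem has a unique solution, and the failure is caused by the dynamics.

Several tools in our proofs are classical:

- The distance function in the last step of Theorem 2 is that of Arrow et al. (1958).
- Monotone indefinite quadratic forms are standard in the theory of dichotomies (Coppel, 1978).
- The logarithmic function in Theorem 1(iii) is akin to those of Feizi et al. (2017) and Gemp and Mahadevan (2018).
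- Theorem 4 uses the scheme of excitation of elliptic normal modes (Sevryuk, 1995; Broer et al., 1996).

### 5.3 Limitations

We treat quadratic potentials and exact gradients, and we make no claim about neural parametrizations. The exact constant in (1) remains open. For a particular anisotropic pair, $\kappa^\star$ may be much smaller than $\rho^2$. Theorem 4 is proved only for the standard planar pair, and $\kappa_0$ is not explicit. Theorems 3 and 4 concern the flow (4) rather than its discretization.

## A Proofs of Theorems 1–4 and Corollary 5

### Proof of Theorem 1

**Step 1: Proof of (i).** The right-hand side of (4) is Lipschitz on bounded sets, and
$$\frac{d}{ds}\,\frac12\Big(\|t\|^2+\kappa|B|^2+\kappa|\ell|^2\Big)=\int x\cdot t\,d\mu-\langle B,Q\rangle .$$
So the norm of $(t,B,\ell)$ grows at most linearly.

**Step 2: Proof of (ii).** The linearization is block triangular. The block $R\mapsto-B^\star R-RB^\star$ is stable. With $D=\delta M$ and $A=\delta B$, the other block is
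$$\dot D=-B^\star D-AM^\star,\qquad \kappa\dot A=DM^{\star\top}+M^\star D^\top,\qquad \dot m=-B^\star m-\ell,\qquad \kappa\dot\ell=m .$$
Along it, $\frac12|D|^2+\frac12|m|^2+\frac\kappa4|A|^2+\frac\kappa2|\ell|^2$ has derivative $-\langle D,B^\star D\rangle-m^\top B^\star m$. If this derivative vanishes identically, then $D=0$ and $m=0$, and hence $A=0$ and $\ell=0$. By LaSalle's principle, this linear system is asymptotically stable.

**Step 3: In dimension one, $M$ becomes positive.** Let $z(s)=\exp\int_0^sB$. Then $\frac d{ds}(zM)=Cz$ and $R=R_0/z^2$, with $R_0>0$. If $M\le0$ for all $s$, then $\int_0^\infty z<\infty$. But
$$\kappa\ddot z=(\kappa\dot B+\kappa B^2)z\ \ge\ R_0/z-Qz\ \ge\ 2\sqrt{R_0}-(1+Q)z .$$
Hence $\dot z\to+\infty$, which contradicts the integrability of $z$.

**Step 4: Proof of (iii).** On $\{M>0,\ R\ge0\}$, the function
$$L=\tfrac\kappa2(B-B^\star)^2+\tfrac\kappa2\ell^2+\tfrac12(M^2+R+m^2)-Q\log M$$
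has compact sublevel sets. Since $B^\star=C/\sqrt Q$, system (5) gives
$$\dot L=-B^\star(R+m^2)-C(M^2-Q)\Big(\frac1{\sqrt Q}-\frac1M\Big)\le0 .$$
On an invariant set where $\dot L=0$, we have $M=\sqrt Q$ and $R=m=0$, so $B=B^\star$ and $\ell=0$. LaSalle's principle completes the proof. ∎

### Proof of Theorem 2

Put $k=\sqrt{2\kappa}$ and $\bar\rho=4k/3$. The hypothesis on $\kappa$ says that $\bar\rho\ge\rho$, so $Q\preceq\bar\rho C$.

**Step 1: A monotone quadratic form.** For $a\ge0$, define the symmetric matrix
$$H^a=\kappa B+k(M+M^\top)-aMC^{-1/2}M^\top-akC^{1/2}.$$
Let $z$ solve $\dot z=B_sz$ with $z(0)=z_0\ne0$, and put $w=M^\top z$. By (5),
$$\dot w=Cz,\qquad z^\top Rz=z_0^\top R_0z_0 .$$
Consider
$$g_a(s)=z^\top H^az=\kappa z^\top Bz+2k\,w\cdot z-a\,w^\top C^{-1/2}w-ak\,z^\top C^{1/2}z.\tag{8}$$
The derivatives of its four terms are, in order,
$$k^2|Bz|^2+|w|^2+z^\top Rz+(m\cdot z)^2-z^\top Qz,$$
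$$2k\,z^\top Cz+2k\,w\cdot Bz,\qquad -2a\,w\cdot C^{1/2}z,\qquad -2ak\,Bz\cdot C^{1/2}z .$$
Adding them and completing the square, we get
$$\dot g_a=\big|kBz+w-aC^{1/2}z\big|^2+z_0^\top R_0z_0+(m\cdot z)^2+z^\top\big((2k-a^2)C-Q\big)z.\tag{9}$$
From now on, $a=\frac7{10}\sqrt{\bar\rho}$. Then $2k-a^2-\bar\rho=\bar\rho/100$, so
$$\min(\dot g_0,\dot g_a)\ \ge\ z_0^\top R_0z_0+\frac{\bar\rho}{100}\,z^\top Cz\ >\ 0.\tag{10}$$

**Step 2: $H^a$ becomes positive definite.** We claim that $g_a(s)\to+\infty$ for every $z_0\ne0$. By (10), this holds if $R_0z_0\ne0$ or if $\int_0^\infty|z|^2=\infty$.

Suppose that neither is true. Then (7) gives $g_0(0)\ge0$, so $g_0(s)\ge g_0(1)>0$ for $s\ge1$. Moreover,
$$g_0=\frac d{ds}\Big(\frac\kappa2|z|^2+k\,w^\top C^{-1}w\Big),$$
so the expression in parentheses grows at least linearly. Since $\dot w=Cz\in L^2(0,\infty)$, the Cauchy–Schwarz inequality on tails gives $|w(s)|^2=o(s)$. Therefore $|z(s)|\to\infty$, contradicting $z\in L^2$. The claim follows.

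The sets $\{z_0:|z_0|=1,\ g_a(s)>0\}$ are open, increase with $s$, and cover the unit sphere. By compactness, one of them is the whole sphere. The linear map $z_0\mapsto z(s)$ is invertible, so there is $s_0$ such that $H^a_s\succ0$ for all $s\ge s_0$.

**Step 3: A lower bound on $B$.** For all vectors $w$ and $z$,
$$a\,w^\top C^{-1/2}w-2k\,w\cdot z\ \ge\ -\frac{k^2}{a}\,z^\top C^{1/2}z .$$
Inserting this in (8) and using $\kappa=k^2/2$, we obtain for $s\ge s_0$
$$B_s\succeq2\Big(\frac ak-\frac1a\Big)C^{1/2}=2\Big(\frac{14}{15}-\frac{10}{7}\Big)\bar\rho^{-1/2}C^{1/2}=-\frac{104}{105}\,\bar\rho^{-1/2}C^{1/2}.$$
Next, $C^2=B^\star QB^\star\preceq\bar\rho\,B^\star CB^\star$, so $C^3\preceq\bar\rho\,(C^{1/2}B^\star C^{1/2})^2$. The square root is operator monotone, which gives $B^\star\succeq\bar\rho^{-1/2}C^{1/2}$. Hence
$$B_s+B^\star\succeq B^\star/105\qquad(s\ge s_0).\tag{11}$$

**Step 4: Convergence.** Let $e=t-T^\star$ and $A=B-B^\star$. By (4),
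$$\dot e=-Be-AT^\star-\ell,\qquad \kappa\dot A=\int\big(eT^{\star\top}+T^\star e^\top+ee^\top\big)\,d\mu,\qquad \kappa\dot\ell=\int e\,d\mu .$$
For $E=\frac12\|e\|^2+\frac\kappa4|A|^2+\frac\kappa2|\ell|^2$, the cross terms cancel and
$$\dot E=-\int e^\top\big(B-\tfrac12A\big)e\,d\mu=-\frac12\int e^\top(B+B^\star)e\,d\mu .$$
By (11) and (6), $Z_s$ is bounded and $\int_0^\infty\|e\|^2ds<\infty$. The function $\|e\|^2$ has bounded derivative, so it tends to zero.

Thus $M=M^\star$, $R=0$ and $m=0$ on the limit set of $Z_s$. This set is invariant, so $C-BM^\star=0$ and $\ell=0$ on it. It therefore equals $\{Z^\star\}$.

Finally, (7) is vacuous in case (i). In case (ii), it holds because $B_0\succeq0$ and $M_0\in\{C,0\}$. ∎

### Proof of Theorem 3

**Step 1: A rotating solution.** Let $n=2$ and $\sigma=q=1$. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S_\phi=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.$$
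Then $S_\phi^2=I$, $S_\phi J=-JS_\phi$ and $\partial_\phi S_\phi=JS_\phi=S_{\phi+\pi/2}$. For constants $b,\omega,r>0$, write $S=S_{\omega s}$ and take
$$B=bS,\qquad M=\frac1bS+\frac\omega{b^2}J,\qquad R=r\Big(I+\frac{2b}\omega JS\Big),\qquad m=\ell=0 .$$
Direct multiplication gives
$$I-BM=\frac\omega bJS=\dot M,\qquad -BR-RB=-2brS=\dot R,\qquad MM^\top=\Big(\frac1{b^2}+\frac{\omega^2}{b^4}\Big)I+\frac{2\omega}{b^3}JS .$$
Since $\dot B=b\omega JS$, the equation for $B$ is equivalent to
$$\frac1{b^2}+\frac{\omega^2}{b^4}+r=1,\qquad \kappa\omega^2=2\Big(\frac{\omega^2}{b^4}+r\Big).$$
For $b>1$, these equations are solved by
$$\omega^2=\frac2\kappa\big(1-b^{-2}\big),\qquad r=\big(1-b^{-2}\big)\Big(1-\frac2{\kappa b^4}\Big).$$

**Step 2: Full nonlinearity.** We have $R\succ0$ if $r>0$ and $\omega>2b$, that is, if
$$\frac2{b^4}<\kappa<\frac{b^2-1}{2b^4}.$$
Let $b_0^2=\sqrt{2/\kappa}$. Since $\kappa<2/25$, we have $b_0^2>5$, and so $(b_0^2-1)/(2b_0^4)>2/b_0^4=\kappa$. Every $b$ slightly larger than $b_0$ therefore works.

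**Step 3: Proof of (ii).** On this orbit, $\operatorname{tr}M=0$ and $P-I=\kappa b\omega JS$. Hence $\|t-T^\star\|^2=\operatorname{tr}P-2\operatorname{tr}M+2=4$, and $F=2$ by (2). Since $J_\sharp\mu=\nu$,
$$d_{KR}(t_\sharp\mu,\nu)^2\le\|t-Jx\|^2=4-4\omega/b^2 .$$
As $b\downarrow b_0$, the right-hand side tends to $4-4(1-b_0^{-2})^{1/2}\le4b_0^{-2}<4\sqrt\kappa$. This proves (ii) for $b$ close to $b_0$.

**Step 4: Proof of (i).** Let $\lambda=\sqrt{\sigma/q}$ and $m=\ell=0$. The substitution
$$M(s)=\sqrt q\,\tilde M(\lambda s),\qquad R(s)=q\tilde R(\lambda s),\qquad B(s)=\lambda\tilde B(\lambda s)$$
reduces (5) to the case $\sigma=q=1$, with ratio $\kappa\sigma/q^2=\kappa/\rho^2$.

If $n>2$, take block-diagonal data. Use the orbit above in the first block and $(M,R,B)=(0,I,0)$ initially in the second. The blocks evolve independently, and (6) stays bounded away from zero. ∎

### Proof of Theorem 4

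We use the reversible KAM theorem under Rüssmann's nondegeneracy condition, in the following form.

**Theorem (Sevryuk, 1995; see also Broer et al., 1996).** *Let $Y\subset\mathbb R^d$ be a closed ball and $\mathcal O$ a complex neighborhood of $\mathbb T^N\times Y$. Let $\omega_1(y),\dots,\omega_N(y)$ be real-analytic on $\mathcal O$ and linearly independent over $\mathbb R$. Then there is $\delta_0>0$ with the following property. Suppose that $f,g$ are holomorphic on $\mathcal O$, real for real arguments and bounded by $\delta_0$, with $f$ even and $g$ odd in $\varphi$. Then the system*
$$\varphi'=\omega(y)+f(\varphi,y),\qquad y'=g(\varphi,y)$$
*has invariant $N$-tori in $\mathbb T^N\times Y$ whose union has positive Lebesgue measure.*

**Step 1: Rescaling and symmetries.** Put $\varepsilon=\sqrt{\kappa/2}$. Use the time $s/\varepsilon$, and rename $(\varepsilon B,\varepsilon\ell)$ as $(B,\ell)$. System (5) becomes
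$$M'=\varepsilon I-BM,\quad R'=-BR-RB,\quad B'=\tfrac12(P-I),\quad m'=-Bm-\ell,\quad \ell'=\tfrac12m.\tag{12}$$
It is invariant under $O(2)$, which acts by conjugation on matrices and in the usual way on vectors. It is also invariant under reversal of time combined with $(M,R,B,m,\ell)\mapsto(-M,R,-B,m,-\ell)$.

**Step 2: Removing the rotation.** Now let $S=\operatorname{diag}(1,-1)$ and $U=JS$. Consider the 13-dimensional slice of states with $B=\beta I+bS$ and $b>0$. The map $(\alpha,Z)\mapsto e^{\alpha J}\cdot Z$, with $Z$ in the slice, is a local diffeomorphism into the state space.

Write $P=p_0I+p_1S+p_2U$ and $R=r_0I+r_1S+r_2U$. Using $[J,S]=2U$ and $[J,U]=-2S$, we find $\alpha'=\Omega:=p_2/(4b)$ and
$$\begin{aligned}
&\beta'=\tfrac12(p_0-1),\qquad b'=\tfrac12p_1,\qquad r_0'=-2\beta r_0-2br_1,\\
&r_1'=-2\beta r_1-2br_0+2\Omega r_2,\qquad r_2'=-2\beta r_2-2\Omega r_1,\\
&M'=\varepsilon I-BM-\Omega[J,M],\qquad m'=-(B+\Omega J)m-\ell,\qquad \ell'=\tfrac12m-\Omega J\ell .
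\end{aligned}\tag{13}$$
This system is analytic and does not involve $\alpha$. Composing the time reversal with the reflection $U$ gives the linear involution
$$\mathcal G(M,R,B,m,\ell)=(-UMU,\ URU,\ -UBU,\ Um,\ -U\ell).$$
It preserves the slice and reverses (13) for every $\varepsilon$.

For $\varepsilon=0$, system (13) has the line of equilibria
$$Z_c=(0,\ I+2cU,\ cS,\ 0,\ 0),\qquad 0<c<\tfrac12 .$$
At each of them $\Omega=\frac12$, $R\succ0$ and $\mathcal GZ_c=Z_c$.

**Step 3: The spectrum at $Z_c$.** Put $\theta=c^2$. The linearization $L_c$ at $\varepsilon=0$ splits into three blocks.

*The $M$ block* is $M\mapsto-(cS+\frac12J)M+\frac12MJ$. Left and right multiplications commute, and $(cS+\frac12J)^2=(\theta-\frac14)I$. So its eigenvalues are $\pm i\omega_1,\pm i\omega_2$, with
$$\omega_{1,2}=\tfrac12\big(1\pm\sqrt{1-4\theta}\big).$$

*The $(B,R)$ block* is
$$\begin{aligned}&\delta\beta'=\tfrac12\delta r_0,\qquad \delta b'=\tfrac12\delta r_1,\qquad \delta r_0'=-2\delta\beta-2c\,\delta r_1,\\ &\delta r_1'=-4\delta b-2c\,\delta r_0+2\delta r_2,\qquad \delta r_2'=-4c\,\delta\beta-\delta r_1 .\end{aligned}$$
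It exchanges the groups $(\delta\beta,\delta r_1)$ and $(\delta b,\delta r_0,\delta r_2)$, and
$$\delta\beta''=-\delta\beta-c\,\delta r_1,\qquad \delta r_1''=-4c\,\delta\beta-(4-4\theta)\delta r_1 .$$
Its characteristic polynomial is therefore $\lambda\big(\lambda^4+(5-4\theta)\lambda^2+4-8\theta\big)$. The roots are $0,\pm i\omega_3,\pm i\omega_4$, with
$$\omega_3^2=\tfrac12\Big(5-4\theta+\sqrt{8+(1-4\theta)^2}\Big),\qquad \omega_4=\frac{2\sqrt{1-2\theta}}{\omega_3}.$$

*The $(m,\ell)$ block* has characteristic polynomial
$$\det\Big[(\lambda I+cS+\tfrac12J)(\lambda I+\tfrac12J)+\tfrac12I\Big]=\lambda^4+\big(\tfrac32-\theta\big)\lambda^2+\frac{1-4\theta}{16}.$$
The roots are $\pm i\omega_5,\pm i\omega_6$, with
$$\omega_5^2=\tfrac12\Big(\tfrac32-\theta+\sqrt{1+(1-\theta)^2}\Big),\qquad \omega_6=\frac{\sqrt{1-4\theta}}{4\omega_5}.$$
All six frequencies are real and positive for $0<\theta<1/4$.

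**Step 4: The frequencies are linearly independent.** The functions $\omega_3$ and $\omega_5$ are positive, nonconstant and analytic for all real $\theta$. A nontrivial linear relation among $\omega_1,\dots,\omega_6$ on a subinterval would give a nontrivial relation
$$\gamma_1+\gamma_3\omega_3+\gamma_5\omega_5+\frac{\gamma_4}{\omega_3}\sqrt{1-2\theta}+\Big(\gamma_2+\frac{\gamma_6}{\omega_5}\Big)\sqrt{1-4\theta}=0$$
on $(0,1/4)$.

The first four terms are analytic at $\theta=1/4$. So the analytic factor of $\sqrt{1-4\theta}$ vanishes identically, and $\gamma_2=\gamma_6=0$. The relation then extends to $\theta<1/2$, and the same argument at $1/2$ gives $\gamma_4=0$.

What remains holds on all of $\mathbb R$. As $\theta\to-\infty$, we have $\omega_3=2\sqrt{|\theta|}+o(1)$ and $\omega_5=\sqrt{|\theta|}+o(1)$. Hence $\gamma_5=-2\gamma_3$ and $\gamma_1=0$. At $\theta=0$ we have $\omega_3-2\omega_5=1-\sqrt2\ne0$, so $\gamma_3=0$. This is a contradiction.

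**Step 5: Applying the KAM theorem.** By Step 4, we can fix a small interval of values of $c$ on which the six frequencies are distinct. The kernel of $L_c$ is spanned by $\partial_cZ_c$.

Since $L_c\mathcal G=-\mathcal GL_c$, each plane $\ker(L_c^2+\omega_j^2I)$ is invariant under $\mathcal G$, and $L_c$ exchanges the two eigenspaces of $\mathcal G$ in it. These eigenspaces are therefore lines. Choose $e_j(c)\ne0$ in the fixed line, analytically in $c$, and set $\tilde e_j=L_ce_j/\omega_j$. Then
$$Z=Z_c+\sum_{j=1}^6\big(\xi_je_j(c)+\zeta_j\tilde e_j(c)\big)$$
defines analytic coordinates near the segment of equilibria. In them, $\mathcal G$ is $\zeta\mapsto-\zeta$, and (13) reads
$$c'=0,\qquad \xi_j'=-\omega_j\zeta_j,\qquad \zeta_j'=\omega_j\xi_j,$$
up to analytic errors $O(|\xi|^2+|\zeta|^2+\varepsilon)$.

Put $(\xi_j,\zeta_j)=\delta a_j(\cos\varphi_j,\sin\varphi_j)$, and let $y=(c,a)$ range over a fixed closed ball with $1<a_j<2$. Then
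$$\varphi'=\omega(c)+O(\delta+\varepsilon/\delta),\qquad y'=O(\delta+\varepsilon/\delta),$$
uniformly on a fixed complex neighborhood. The system is reversed by $\varphi\mapsto-\varphi$, so the first error is even in $\varphi$ and the second is odd.

Fix $\delta$ small and let $\varepsilon\le\delta^2$. By Step 4 and the KAM theorem, (13) has an invariant set of positive measure within distance $O(\delta)$ of the segment. On it, $R\succ0$ and $\operatorname{tr}R\ge1$.

The union of the rotations of this set is bounded, is invariant under (12), and has positive 14-dimensional measure. Undoing the rescaling preserves these properties and does not change $R$. By (6), the theorem holds with $\kappa_0=2\delta^4$. ∎

### Proof of Corollary 5

Let $h=K\eta_t\le1$. The $K$ map steps send $t$ to $t+h\Gamma(x-Bt-\ell)$, where
$$\Gamma=\frac1K\sum_{j<K}(I-\eta_tB)^j,\qquad \|\Gamma-I\|_{\rm op}\le e^{h\|B\|_{\rm op}}-1 .$$
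The quantities $C-BM$, $Bm+\ell$ and $R$ vanish at $Z^\star$. So one iteration of (3) acts on states by
$$Z\mapsto Z+hV(Z)+O\big(h^2|Z-Z^\star|\big),$$
where $V$ is the vector field (5). The error is uniform in $K$ on bounded sets.

By Theorem 1(ii), the linearization has a strict quadratic Lyapunov function. In the corresponding norm, there are a ball around $Z^\star$ and $\gamma>0$ such that, for all small $h$, each iteration inside the ball multiplies the distance to $Z^\star$ by at most $1-\gamma h$.

By Theorem 2, the flow reaches the interior of this ball in finite time. By the discrete Grönwall inequality, the iterates stay within $O(h)$ of the flow up to that time. For small $h$ they also enter the ball, and then converge geometrically. ∎
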